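# Identifying Feedback Networks Under Monotonicity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

When variables cause one another, the distribution of a variable given its parents no longer describes its mechanism. We study binary structural causal models with directed cycles, in which the mechanisms are monotone but otherwise arbitrary, the noise terms are independent, and the system settles in its least equilibrium. We prove a non-parametric order condition for these models. Suppose there are $n$ variables and, for every ordered pair $v\neq u$, at least $\log_2 n+2$ parents of $v$ are neither $u$ nor parents of $u$. Then, outside a null set of parameters, the observational distribution determines every interventional distribution and the probabilities of causation. Reciprocal edges are allowed, and no instrument, experiment or time stamp is needed. The bound is sharp up to an additive constant, since $\log_2 n-3$ does not suffice. The general form of the condition covers almost all directed graphs, almost all undirected graphs, and every undirected graph of girth at least five and minimum degree at least four. For almost all parameters, the true diagram is also the unique most parsimonious one that satisfies the condition and fits the data. In sufficiently large networks of bounded degree, generic identification survives a hidden common cause with a known finite number of states.

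## 1 Introduction

Feedback is present in many systems of scientific interest. Friends influence each other's choices, banks pass defaults back and forth, and genes activate their own regulators. Imbens (2020) named both simultaneity and monotonicity as difficulties for the graphical approach to causality.

Maiti, Plecko, and Bareinboim (2025) addressed the second difficulty. They attached monotonicity constraints to the edges of an acyclic diagram and used them to reduce counterfactual queries to interventional ones. This paper uses the same constraints to address the first. Monotonicity guarantees that a system with feedback has a least equilibrium, and their reduction extends to that equilibrium. The remaining problem is to obtain interventional quantities from observations. Already for two variables, this is impossible.

**Example 1** (Mutual influence)**.** *Let $X\rightleftarrows Y$ be binary. In one model, $X$ is a fair coin, and $Y$ equals 1 with probability $1/4$ if $X=0$ and $3/4$ if $X=1$. In a second model the roles are exchanged. Both can be realized with monotone mechanisms, and both give*
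$$P(00)=P(11)=3/8,\qquad P(01)=P(10)=1/8 .$$
*The average effect of $X$ on $Y$ is $1/2$ in the first model and $0$ in the second. The failure is not special to these numbers, since the diagram has four parameters and the data have three degrees of freedom.*

*Now place $X$ and $Y$ in a larger network in which all influence is mutual, everyone has at least four neighbors, and there are no triangles or 4-cycles. No variable is exogenous, and every edge is a copy of the loop above. Nevertheless, we show that for almost all parameters every causal effect in this network is identified.*

Our contributions are the following.

(i) We extend monotonicity reduction to feedback. Interventional distributions and ordered counterfactuals are polynomials in one response table per variable (Lem. 1 and 2).

(ii) We prove that a graphical *order condition* identifies these tables from observational data, for almost all parameters (Thm. 1). The number of exclusion restrictions it requires is optimal up to an additive constant (Prop. 4), and almost all graphs satisfy it (Prop. 5).

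(iii) In the same generic sense, we identify the diagram by parsimony (Thm. 2). For large networks of bounded degree, we also allow a finite-state confounder that affects every variable (Thm. 3).

Proofs are in Appendix B.

**Preliminaries.** Let $G$ be a directed graph on a set $V$ of $n\ge2$ binary variables. It has no self-loops but may have cycles. An undirected graph is read as a directed graph in which every edge is reciprocal. The *family* of $v$ is $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. We identify a configuration with the set $S\subseteq V$ of variables equal to 1, and write $S+v$ and $S-v$ for adding and removing an element.

A *monotone feedback model* on $G$ satisfies three assumptions.

1. Each $v$ has a random mechanism $f_v:2^{\mathrm{pa}(v)}\to\{0,1\}$, with $f_v(A)\le f_v(A')$ whenever $A\subseteq A'$.
2. The mechanisms are independent. Sec. 4.3 relaxes this.
3. The outcome is the least fixed point of $S\mapsto\{v:f_v(S)=1\}$.

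Here and below, a function of the parents of $v$ is evaluated at $S$ by restricting to $S\cap\mathrm{pa}(v)$.

The least fixed point is reached by iterating from $\emptyset$. It is the final state of a threshold contagion (Granovetter 1978) and the least equilibrium of a game of strategic complements (Milgrom and Roberts 1990). Exchanging 0 and 1 covers greatest equilibria.

An intervention replaces some mechanisms by constants, and the least fixed point is then recomputed. Counterfactuals use the same mechanisms in all worlds. The observational distribution is written $P(S)$.

The *kernel* of $v$ is
$$q_v(A)=\Pr(f_v(A)=0),\qquad A\subseteq\mathrm{pa}(v).$$
It is the probability that $v=0$ when its parents are set to $A$ by intervention. The kernels have $N(G)=\sum_v2^{|\mathrm{pa}(v)|}$ entries in total.

Let $\Theta_G\subset(0,1)^{N(G)}$ be the set of kernels that are non-increasing in $A$. It has non-empty interior, and each of its points is realized by thresholding independent uniform variables. "Almost every" refers to Lebesgue measure on $\Theta_G$.

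**Related Works.** Cyclic structural models and their calculus were developed by Bongers et al. (2021) and Forré and Mooij (2019). Their Markov properties do not separate the mechanisms within a strongly connected component. Dadgostari and Nazemi (2026) study equilibrium counterfactuals starting from interventional kernels, and point out that observational conditionals cannot replace them.

For linear systems there is a long tradition, from the order condition of Koopmans (1949) to the half-trek criterion (Foygel, Draisma, and Drton 2012). Améndola et al. (2020) showed that the Jacobian of a linear Gaussian model at independence has full rank exactly when no two nodes share more than one edge. We also start from independence, but reciprocal edges force us to go to second order. Full rank alone would not give uniqueness: a Gaussian directed cycle is generically two-to-one (Drton, Foygel, and Sullivant 2011).

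Example 1 is related to the reflection problem (Manski 1993), which Bramoullé, Djebbari, and Fortin (2009) resolved in linear models using network structure and covariates. Point identification in discrete games typically uses excluded covariates (Tamer 2003; Bajari, Hong, and Ryan 2010). Amin, Heidari, and Kearns (2014) learn contagion networks without time stamps, but with known seeds. We know of no earlier result that identifies arbitrary monotone binary mechanisms in reciprocal networks from the equilibrium distribution alone.

Several of our tools are borrowed. Lem. 1 is a form of the final-size equations of epidemic theory (Ball 1986). That the final state of a cascade depends only on the kernels is familiar from Kempe, Kleinberg, and Tardos (2003). Deriving uniqueness from tangent spaces is in the spirit of Chiantini and Ottaviani (2012). Our separation of latent classes follows Allman, Matias, and Rhodes (2009); see Gordon et al. (2023) for acyclic causal models.

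## 2 Extending Monotonicity Reduction to Feedback

For $T\subseteq V$, let $\alpha(T)$ be the probability that every variable of $T$ equals 1 when all other variables are held at 0.

**Lemma 1** (Equilibrium Factorization)**.** *In every monotone feedback model,*
$$P(S)=\alpha(S)\prod_{v\notin S}q_v(S),\tag{1}$$
$$\alpha(T)=1-\sum_{S\subsetneq T}\alpha(S)\prod_{v\in T\setminus S}q_v(S).\tag{2}$$
*Hence $\alpha(T)$ is a polynomial in the entries $q_v(A)$ with $A+v\subseteq T$. Both $\alpha(T)$ and $P(S)$ are affine in each kernel $q_v$ separately.*

We write $P_q$ for this polynomial map, and use the same formulas for complex $q$.

### 2.1 Ordered Counterfactuals

Order the possible statuses of a variable as follows: set to 0, then left alone, then set to 1. Interventions $I_1,\dots,I_m$ are *ordered* if the status of every variable is non-decreasing along the list.

**Lemma 2** (Monotonicity Reduction with Feedback)**.** *The joint distribution of the outcomes under any ordered list of interventions is a polynomial in $q$ that depends only on $G$ and the list.*

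The case $m=1$ gives every interventional distribution. The list consisting of $do(x_0)$, no intervention, and $do(x_1)$ gives:

- the probabilities of necessity, of sufficiency, and of necessity and sufficiency;
- the effect of treatment on the treated;
- effects conditional on post-treatment variables or on principal strata.

It therefore suffices to identify the kernels.

### 2.2 Spillover Ratios

For $A\subseteq\mathrm{pa}(v)$, define the *spillover ratio*
$$\tau_v(A)=\prod_{c\notin A+v}\frac{q_c(A+v)}{q_c(A)}.\tag{3}$$
If the system rests at $A$ and $v$ is then switched on, this is the probability that no other variable follows. Let $\mathcal F$ be the collection of all subsets of families.

**Lemma 3** (Reconstruction)**.** *On every graph, and for every $q\in\Theta_G$, Alg. 1 recovers $q$ from the spillover ratios and the numbers $P(S)/P(\emptyset)$, $S\in\mathcal F$.*

> **Algorithm 1: RECONSTRUCT**
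>
> Set $\alpha(\emptyset)=1$. For each non-empty $B\in\mathcal F$, in order of increasing size:
>
> 1. Let $K=\{v\in B: B\subseteq\mathrm{fa}(v)\}$.
> 2. For $v\in K$, let $r_v=\tau_v(B-v)\,P(B-v)/P(B)$.
> 3. Let $R$ be the sum of $\alpha(S)\prod_{u\in B\setminus S}q_u(S)$ over all $S\subsetneq B$ other than the sets $B-v$, $v\in K$.
> 4. Set $\alpha(B)=(1-R)/(1+\sum_{v\in K}r_v)$.
> 5. For $v\in K$, set $q_v(B-v)=r_v\,\alpha(B)/\alpha(B-v)$.

## 3 An Order Condition for Feedback Networks

**Definition 1** (Order Condition)**.** *A set $A\subseteq\mathrm{pa}(v)$ is* shared *if $A\subseteq\mathrm{fa}(u)$ for some $u\neq v$. The graph $G$ satisfies the* order condition *if, for all distinct $v,w\in V$, at most half of the subsets of $\mathrm{pa}(v)-w$ are shared.*

The condition limits the overlap between families. It does not limit the number or length of cycles.

**Theorem 1** (Generic Identification)**.** *Let $G$ satisfy the order condition. There is a non-zero polynomial $h$ with the following property. If $q\in\Theta_G$ and $h(q)\ne0$, then every monotone feedback model on $G$ with the same ratios*
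$$P(S)/P(\emptyset),\qquad S\in\mathcal F,$$
*as $P_q$ has kernels $q$. Moreover, $q$ is given by a rational function of these ratios. Consequently, for almost every $q$, all interventional distributions and all ordered counterfactual distributions are identified from $P$ by rational formulas.*

The uniqueness is global: the competing model need not be generic or close to $q$. The exceptional set cannot be removed if $G$ has a reciprocal edge. To see this, put Example 1 on that edge and make the other variables independent coins.

The proof has two stages.

- **Local uniqueness.** At independence, one can shift influence between the two directions of a reciprocal edge without changing $P$ to first order. At second order, the shift at $v$ is multiplied by the variation in $v$'s own kernel. The order condition ensures that the other mechanisms cannot imitate this product.
- **Global uniqueness.** Two generic parameters with the same distribution have the same tangent space. Comparing them in the direction of $q_v(A)$, from large sets $A$ down to small ones, shows that their spillover ratios agree. Lem. 3 then finishes the proof.

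### 3.1 How Many Exclusion Restrictions Are Needed

Let $e(v,u)=|\mathrm{pa}(v)\setminus\mathrm{fa}(u)|$. It counts the causes of $v$ that are excluded from the equation of $u$.

**Proposition 4** (Sharpness)**.**

1. *If $\sum_{u\ne v}2^{-e(v,u)}\le1/4$ for every $v$, the order condition holds. In particular, it holds if $e(v,u)\ge\log_2n+2$ for all $u\ne v$.*
2. *For every power of two $n\ge16$, there is a graph with $e(v,u)\ge\log_2n-3$ for all $u\neq v$ on which almost no $q$ is identified from $P$.*

## 4 Applications

### 4.1 Networks That Are Identified

Let $G(n,\rho)$ be the directed or undirected random graph with independent edges of probability $\rho$.

**Proposition 5** (Network Families)**.**

1. *Every undirected graph of girth at least 5 and minimum degree at least 4 satisfies the order condition.*
2. *If $n\rho(1-\rho)\ge5\ln n$, then $G(n,\rho)$ satisfies the order condition with probability tending to 1.*
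3. *If $n(1-\rho)\le\ln n$, then with probability tending to 1 almost no $q$ is identified on $G(n,\rho)$.*
4. *Suppose every strongly connected component of $G$ with more than one vertex induces a graph satisfying the order condition. Then almost every $q$ is identified from $P$.*

Taking $\rho=1/2$ shows that almost all directed graphs and almost all undirected graphs satisfy the condition. Parts 2 and 3 locate, up to a constant factor in $1-\rho$, the density at which identification breaks down. Part 4 accommodates covariates and outcomes that lie on no cycle.

### 4.2 Unknown Diagrams

Some form of parsimony is needed to recover the diagram, because every supergraph of $G$ also fits the data.

**Theorem 2** (Diagram Identification)**.** *Let $G$ satisfy the order condition. For almost every $q\in\Theta_G$ the following holds. If $G'$ is a graph on $V$ that satisfies the order condition, has $N(G')\le N(G)$, and carries a monotone feedback model with distribution $P_q$, then $G'=G$.*

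Within this class, observational data therefore determine which edges are present, their directions, and which of them are reciprocal.

### 4.3 A Hidden Common Cause

A *$k$-class model* has an unobserved variable $U\in\{1,\dots,k\}$ with $\Pr(U=j)=\lambda_j>0$. Given $U=j$, it is a monotone feedback model on $G$ with kernels $q^{(j)}\in\Theta_G$. Thus $U$ confounds every pair of variables and may modify every effect.

**Theorem 3** (Identification Under Global Confounding)**.** *Let $G$ satisfy the order condition and have in-degrees and out-degrees at most $\Delta$. Suppose*
$$n\ge(\Delta+1)^2\big((\Delta+1)^2+2k-1\big).$$
*For almost every $k$-class model, $P$ determines the pairs $(\lambda_j,q^{(j)})$ up to relabeling, among all models with at most $k$ classes. Hence it determines all interventional and ordered counterfactual distributions.*

## 5 Conclusions

Local monotonicity gives feedback systems a semantics under which their mechanisms can be identified non-parametrically. The overlap pattern of the network supplies the restrictions that instruments usually provide.

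The results have limits. They assume binary variables and least equilibria, and they hold outside a null set. The order condition is sufficient, and its counting form is nearly optimal, but it does not characterize the identifiable graphs. We prove that rational formulas exist, but give no efficient method for deriving them and no bound on their conditioning. These questions remain open.

## References

Allman, E.; Matias, C.; and Rhodes, J. 2009. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37(6A).

Améndola, C.; Dettling, P.; Drton, M.; Onori, F.; and Wu, J. 2020. Structure learning for cyclic linear causal models. arXiv:2006.05978.

Amin, K.; Heidari, H.; and Kearns, M. 2014. Learning from contagion (without timestamps). *ICML*.

Bajari, P.; Hong, H.; and Ryan, S. 2010. Identification and estimation of a discrete game of complete information. *Econometrica*, 78(5).

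Ball, F. 1986. A unified approach to the distribution of total size and total area under the trajectory of infectives in epidemic models. *Advances in Applied Probability*, 18(2).

Bongers, S.; Forré, P.; Peters, J.; and Mooij, J. 2021. Foundations of structural causal models with cycles and latent variables. *Annals of Statistics*, 49(5).

Bramoullé, Y.; Djebbari, H.; and Fortin, B. 2009. Identification of peer effects through social networks. *Journal of Econometrics*, 150(1).

Chiantini, L.; and Ottaviani, G. 2012. On generic identifiability of 3-tensors of small rank. *SIAM Journal on Matrix Analysis and Applications*, 33(3).

Dadgostari, F.; and Nazemi, N. 2026. Equilibrium causal digital twins: Validation, transport, and identification limits. arXiv:2607.21667.

Drton, M.; Foygel, R.; and Sullivant, S. 2011. Global identifiability of linear structural equation models. *Annals of Statistics*, 39(2).

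Edmonds, J. 1965. Lehman's switching game and a theorem of Tutte and Nash-Williams. *Journal of Research of the National Bureau of Standards*, 69B.

Forré, P.; and Mooij, J. 2019. Causal calculus in the presence of cycles, latent confounders and selection bias. *UAI*.

Foygel, R.; Draisma, J.; and Drton, M. 2012. Half-trek criterion for generic identifiability of linear structural equation models. *Annals of Statistics*, 40(3).

Gordon, S.; Mazaheri, B.; Rabani, Y.; and Schulman, L. 2023. Causal inference despite limited global confounding via mixture models. *CLeaR*.

Granovetter, M. 1978. Threshold models of collective behavior. *American Journal of Sociology*, 83(6).

Harris, J. 1992. *Algebraic Geometry: A First Course*. Springer.

Hartshorne, R. 1977. *Algebraic Geometry*. Springer.

Imbens, G. 2020. Potential outcome and directed acyclic graph approaches to causality: Relevance for empirical practice in economics. *Journal of Economic Literature*, 58(4).

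Kempe, D.; Kleinberg, J.; and Tardos, É. 2003. Maximizing the spread of influence through a social network. *KDD*.

Koopmans, T. 1949. Identification problems in economic model construction. *Econometrica*, 17(2).

Kruskal, J. 1977. Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18(2).

Maiti, A.; Plecko, D.; and Bareinboim, E. 2025. Counterfactual identification under monotonicity constraints. *AAAI*, 39(25).

Manski, C. 1993. Identification of endogenous social effects: The reflection problem. *Review of Economic Studies*, 60(3).

Milgrom, P.; and Roberts, J. 1990. Rationalizability, learning, and equilibrium in games with strategic complementarities. *Econometrica*, 58(6).

Tamer, E. 2003. Incomplete simultaneous discrete response model with multiple equilibria. *Review of Economic Studies*, 70(1).

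---

# Supplementary Material

## A Background and Previous Results

We use three standard results.

**Fact A** (Generic Covering; Harris 1992, Prop. 7.16; Hartshorne 1977, Ex. II.3.7 and Cor. III.10.7)**.** Let $\Psi:\mathbb C^N\to\mathbb C^M$ be a polynomial map whose Jacobian has rank $N$ at some point. The Zariski closure $\mathcal X$ of its image is irreducible of dimension $N$. There is a smooth, dense, Zariski-open set $\mathcal X^\circ\subseteq\mathcal X$ such that $\Psi^{-1}(\mathcal X^\circ)\to\mathcal X^\circ$ is a finite unramified covering. If the covering has one sheet, $\Psi$ has a rational inverse.

The image of a hypersurface has dimension less than $N$. We may therefore shrink $\mathcal X^\circ$ so that any given non-zero polynomial has no zero in $\Psi^{-1}(\mathcal X^\circ)$.

**Fact B** (Edmonds 1965)**.** A matroid on $\Omega$ with rank function $\mathrm{rk}$ has two disjoint bases if and only if $|\Omega\setminus Y|\ge2(\mathrm{rk}\,\Omega-\mathrm{rk}\,Y)$ for all $Y\subseteq\Omega$.

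**Fact C** (Special case of Kruskal 1977)**.** Let $k\ge2$ and $T=\sum_{j=1}^k a_j\otimes b_j\otimes c_j$. Suppose the $a_j$ are linearly independent, the $b_j$ are linearly independent, and the $c_j$ are pairwise linearly independent. Then every decomposition of $T$ into at most $k$ rank-one tensors has the same summands, up to order.

## B Proofs

### B.1 Proof of Lem. 1

Let $X^T$ be the outcome when the variables outside $T$ are held at 0. For $S\subseteq T$, we claim that
$$X^T=S\iff X^S=S\ \text{ and }\ f_v(S)=0\text{ for all }v\in T\setminus S.$$

If $X^T=S$, the iteration from $\emptyset$ never leaves $S$, so it coincides with the iteration that defines $X^S$. The second condition holds because $S$ is a fixed point. Conversely, the right side makes $S$ a fixed point of the system on $T$, so $X^T\subseteq S$. Monotonicity gives $X^T\supseteq X^S=S$.

The event $X^S=S$ involves only the mechanisms in $S$. By independence,
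$$\Pr(X^T=S)=\alpha(S)\prod_{v\in T\setminus S}q_v(S).$$
Taking $T=V$ gives Eq. 1, and summing over $S\subseteq T$ gives Eq. 2. The remaining claims follow by induction on $|T|$. □

### B.2 Proof of Lem. 2

Let $\Gamma_j$ be the update map under $I_j$, and $X^{(j)}$ its least fixed point. Each $\Gamma_j$ is monotone, and $\Gamma_j(S)\subseteq\Gamma_{j+1}(S)$. Hence $X^{(j)}\subseteq X^{(j+1)}$.

Starting from $\emptyset$, apply $\Gamma_1$ $n$ times, then $\Gamma_2$ $n$ times, and so on. The resulting sets increase. During the $j$-th block they stay inside $X^{(j)}$ and reach a fixed point of $\Gamma_j$, so the block ends at $X^{(j)}$.

Fix a possible trajectory. The event that it occurs prescribes, for each $v$, the values of $f_v$ along an increasing chain of sets: first zeros, then ones. By monotonicity, only the last zero, at $A$, and the first one, at $A'\supseteq A$, matter. The probability of this requirement is
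$$\Pr(f_v(A)=0,\ f_v(A')=1)=q_v(A)-q_v(A').$$
This step is the monotonicity reduction lemma of Maiti, Plecko, and Bareinboim (2025). If no zero is prescribed, replace $q_v(A)$ by 1. If no one is prescribed, replace $q_v(A')$ by 0.

Multiplying over $v$ and summing over trajectories proves the lemma. □

### B.3 Proof of Lem. 3

For $v\in K$, Eqs. 1 and 3 give
$$r_v=\frac{\alpha(B-v)\,q_v(B-v)}{\alpha(B)}.$$
Eq. 2 then reads $\alpha(B)(1+\sum_{v\in K}r_v)=1-R$, which justifies lines 4 and 5.

It remains to check that $R$ uses only earlier values. Each entry in $R$ is $q_u(A)$ with $A=S\cap\mathrm{pa}(u)$ and $A+u\subseteq B$. Equality would force $S=B-u$ and $u\in K$, which is excluded. So the entry was computed at the earlier stage $A+u$. □

The same calculation applies to complex $q$, provided the numbers $P(S)$, $S\in\mathcal F$, and the denominators in line 4 are non-zero.

### B.4 Auxiliary Lemmas

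Call a set $Y$ *determining* for a linear space of functions if only the zero function of the space vanishes on $Y$.

**Lemma 6.** *Let $\mathcal S$ be a space of real functions on $\Omega=\{0,1\}^d$ that is invariant under flipping coordinates, with $1\le\dim\mathcal S\le2^{d-1}$. Then $\mathcal S$ has two disjoint determining sets.*

*Proof.* The evaluation functionals on $\mathcal S$ define a matroid on $\Omega$ of rank $r=\dim\mathcal S$. Its bases are determining sets.

Fix a basis and flip a uniformly random set of coordinates. The result is again a basis, so it has at least $r-\mathrm{rk}\,Y$ points outside any given set $Y$. The expected number of its points outside $Y$ is $r|\Omega\setminus Y|/2^d$. Hence
$$|\Omega\setminus Y|\ge\frac{2^d}{r}(r-\mathrm{rk}\,Y)\ge2(r-\mathrm{rk}\,Y),$$
and Fact B applies. □

**Lemma 7.** *Let $G$ satisfy the order condition, and fix $w\in V$. Let $\mathcal F_w=\{S\in\mathcal F:w\notin S\}$. For all complex $q$ outside a proper algebraic set, the Jacobian of $(P(S))_{S\in\mathcal F_w}$ with respect to the entries $q_u(A)$ with $w\notin A$ has full column rank.*

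These entries include all of $q_w$. By Lem. 1, the listed probabilities depend on no other entries.

*Proof.* It suffices to find one point where the rank is full. That point need not lie in $\Theta_G$.

**Step 1: Expansion at independence.** Fix $\eta\in(0,1)$, to be chosen small, and put $b=\eta/(1-\eta)$. Write $q_u=\eta(1+\theta_u)$. Describe a set by its indicator vector $x$, and define
$$z_u=\begin{cases}1&\text{if }x_u=0,\\-b&\text{if }x_u=1.\end{cases}$$
Let $\partial_u$ denote the value at $x_u=1$ minus the value at $x_u=0$. Let $F(\theta)$ be $P_q$ divided entrywise by its value at $\theta=0$.

Suppose only $\theta_u$ and $\theta_c$ are non-zero, and $q\in\Theta_G$. The other mechanisms are then almost surely constant functions. Given their values, the pair $(u,c)$ has a unique fixed point unless each of the two copies the other. In that case $00$ is selected instead of $11$. This event has probability $\eta^2\,\partial_c\theta_u\,\partial_u\theta_c$. Therefore
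$$F=(1+z_u\theta_u)(1+z_c\theta_c)-b^2x_ux_c\,\partial_c\theta_u\,\partial_u\theta_c .\tag{4}$$
Both sides are polynomials, so Eq. 4 holds for all $\theta_u,\theta_c$.

Since $F$ is affine in each $\theta_u$, Eq. 4 gives all its first and second derivatives at 0. At $\theta=t\pi$, the derivative of $F$ in the direction $\delta$ is $L_0\delta+tL_1\delta+O(t^2)$, where
$$L_0\delta=\sum_uz_u\delta_u,\qquad L_1\delta=\sum_{u\ne c}z_uz_c\,\delta_u\pi_c-b^2E,$$
$$E=\sum_{u\ne c}x_ux_c\,\partial_c\delta_u\,\partial_u\pi_c .$$
The double sums run over ordered pairs. From now on $x_w=0$, and $\delta$ ranges over the entries named in the lemma.

**Step 2: Choice of $\pi$ and $\eta$.** For $v\ne w$, let $\mathcal S_v$ be the span of the monomials $\prod_{i\in A}x_i$ over all shared $A\subseteq\mathrm{pa}(v)-w$. Equivalently, it is spanned by those functions on $\{0,1\}^{\mathrm{pa}(v)-w}$ that depend only on coordinates in a single family $\mathrm{fa}(u)$ with $u\neq v$.

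This space is invariant under flips. By the order condition and Lem. 6, it has disjoint determining sets $Y_v$ and $Y_v'$. Let $\pi_v$ be the indicator of $Y_v$, and let $\pi_w=0$.

There is a constant $\kappa$ such that, for all $v\neq w$ and $s\in\mathcal S_v$,
$$\|s\|_\infty\le\kappa\max_{Y_v}|s|\qquad\text{and}\qquad\|s\|_\infty\le\kappa\max_{Y_v'}|s|.\tag{5}$$
Neither $\pi$ nor $\kappa$ depends on $\eta$. Choose $\eta$ so small that $2n^2\kappa(\kappa+1)\,b<1$.

**Step 3: Consequences of a rank deficiency.** Suppose the Jacobian at $t\pi$ is rank deficient for every $t$. It then has a non-zero kernel vector whose entries are real polynomials in $t$. After dividing by a power of $t$, this vector is $\delta+t\tilde\delta+\cdots$ with $\delta\ne0$. On $\mathcal F_w$ we obtain
$$L_0\delta=0,\qquad L_1\delta+L_0\tilde\delta=0.$$
The first equation gives $\sum_{u\ne c}z_u\delta_u=-z_c\delta_c$ for each $c$. The second therefore becomes
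$$\sum_cz_c^2\,\pi_c\delta_c+b^2E=\sum_uz_u\tilde\delta_u.\tag{6}$$

Let $\|\delta\|=\max_{u\ne w}\|\delta_u\|_\infty$. The terms of $E$ that involve $w$ vanish, so $|E|\le2n^2\|\delta\|$.

**Step 4: Contraction.** Fix $v\ne w$ and restrict to subsets of $\mathrm{fa}(v)-w$, all of which lie in $\mathcal F_w$. Once $x_v$ is fixed, a function of the coordinates in $\mathrm{fa}(u)$, $u\ne v$, restricts to an element of $\mathcal S_v$. Setting $x_v=0$ in $L_0\delta=0$ thus shows that $\delta_v\in\mathcal S_v$.

Now average Eq. 6 over $x_v$, with weight $\eta$ on 0 and $1-\eta$ on 1. The average of $z_v$ is 0, and that of $z_v^2$ is $b$. The functions $\pi_v$, $\delta_v$ and $\tilde\delta_v$ do not depend on $x_v$. In both sums, the terms with index other than $v$ average to elements of $\mathcal S_v$. Writing $\bar E$ for the average of $E$ and dividing by $b$, we get
$$s:=\pi_v\delta_v+b\bar E\in\mathcal S_v .$$

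Put $\varepsilon=2n^2b\|\delta\|$, so that $|b\bar E|\le\varepsilon$.

- On $Y_v'$ we have $\pi_v=0$, so $|s|\le\varepsilon$. By Eq. 5, $\|s\|_\infty\le\kappa\varepsilon$.
- On $Y_v$ we have $\pi_v=1$, so $|\delta_v|\le(\kappa+1)\varepsilon$. By Eq. 5, $\|\delta_v\|_\infty\le\kappa(\kappa+1)\varepsilon$.

This holds for every $v\ne w$, so the choice of $\eta$ forces $\|\delta\|=0$. Evaluating $L_0\delta=0$ on subsets of $\mathrm{pa}(w)$ then gives $\delta_w=0$. This contradicts $\delta\ne0$. □

**Lemma 8.** *Let $G$ satisfy the order condition, and let $q$ satisfy the conclusion of Lem. 7 for every $w$. Let $B\subseteq V$ with $|B|\ge2$. Suppose that, for a scalar $\ell$ and a direction $\delta$, the vector $\ell P_q+DP_q[\delta]$ vanishes at every $S\in\mathcal F$ with $S\not\supseteq B$. Then $\ell=0$, and $\delta_u(A)=0$ unless $A\supseteq B$.*

*Proof.* Let $w\in B$. On $\mathcal F_w$, the map $P_q$ is linear in $q_w$. So $\ell P_q$ equals its derivative in the direction $\ell q_w$. Lem. 7 gives $\delta_w=-\ell q_w$, and $\delta_u(A)=0$ whenever $u\ne w$ and $w\notin A$.

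Applying this to a second element of $B$ shows that $\delta_w(A)=0$ for every $A$ that omits that element. In particular $\ell q_w(\emptyset)=0$. We exclude the proper algebraic set on which some kernel entry vanishes, and count this exclusion as part of the conclusion of Lem. 7. Then $\ell=0$, and $\delta_w=0$ for every $w\in B$. For $u\notin B$, a non-zero $\delta_u(A)$ requires $w\in A$ for every $w\in B$. □

### B.5 Proof of Thm. 1

Under the order condition, $\mathrm{pa}(v)$ is never shared, since otherwise all its subsets would be. We record three consequences.

First, no family equals $V$. Second, $|\mathrm{pa}(v)|\ge2$, because sets of size at most one are shared. Third,
$$\prod_{A\subseteq\mathrm{pa}(v)}\tau_v(A)^{(-1)^{|A|}}=1.\tag{7}$$
Indeed, the factor that $c\neq v$ contributes to Eq. 3, taken as 1 when $c\in A$, depends only on $A\cap\mathrm{fa}(c)$. It is unchanged by toggling an element of $\mathrm{pa}(v)\setminus\mathrm{fa}(c)$, so it cancels in Eq. 7.

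**Step 1: A generic fiber.** Define
$$\Psi(\lambda,q)=(\lambda P_q(S))_{S\in\mathcal F}.$$
Lem. 8 with $B=V$ shows that the Jacobian of $\Psi$ generically has full column rank.

Apply Fact A, and put $\mathcal O=\Psi^{-1}(\mathcal X^\circ)$. Shrink $\mathcal X^\circ$ so that Lem. 8 applies throughout $\mathcal O$. Shrink it further so that $\lambda$, the numbers $P_q(S)$ for $S\in\mathcal F$, and the denominators of Alg. 1 are non-zero on $\mathcal O$.

Take two points of $\mathcal O$ with the same image. The covering property gives a biholomorphism $\varphi$, from a neighborhood of the first to a neighborhood of the second, with $\Psi\circ\varphi=\Psi$. We will show that $\varphi$ preserves every spillover ratio.

**Step 2: A distinguished tangent vector.** Fix $v$ and $A\subseteq\mathrm{pa}(v)$, and put $B=A+v$. Let
$$\sigma_{v,A}=q_v(A)\,\frac{\partial P_q}{\partial q_v(A)}.$$
Lem. 1 gives
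$$\sigma_{v,A}(S)=\begin{cases}P(S)\,\mathbb 1\{S\cap\mathrm{pa}(v)=A\}&\text{if }v\notin S,\\0&\text{if }v\in S\text{ and }S\not\supseteq A,\\-P(A)\,\tau_v(A)&\text{if }S=B.\end{cases}\tag{8}$$
For the last line, note that in Eq. 2 for $\alpha(B)$, the entry $q_v(A)$ occurs only in the term $S=A$. Hence $\partial\alpha(B)/\partial q_v(A)=-\alpha(A)$, and
$$\sigma_{v,A}(B)=-\alpha(A)\,q_v(A)\prod_{c\notin B}q_c(B)=-P(A)\,\tau_v(A).$$

**Step 3: Downward induction.** Let $A\ne\emptyset$, and assume that $\varphi$ preserves $\tau_v(A')$ on the whole neighborhood for every $A'\supsetneq A$.

Take any point $\omega=(\lambda,q)$ of the neighborhood, and let $\omega'=\varphi(\omega)$. Mark quantities evaluated at $\omega'$ with a prime. Let $\mathbf e$ and $\mathbf e'$ be the values of the vector field $q_v(A)\,\partial/\partial q_v(A)$ at $\omega$ and $\omega'$. Define the tangent vector
$$\xi=\mathbf e-(D\varphi)^{-1}\mathbf e'$$
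at $\omega$. Then
$$D\Psi[\xi]=\lambda\sigma_{v,A}-\lambda'\sigma'_{v,A}.$$
Since $\lambda P=\lambda'P'$ on $\mathcal F$, Eq. 8 shows that this vector vanishes at all $S\not\supseteq B$, and that
$$D\Psi[\xi](B)=\lambda P(A)\,\big(\tau'_v(A)-\tau_v(A)\big).\tag{9}$$
By Lem. 8, $\xi$ does not change $\lambda$, and it changes only entries $q_u(C)$ with $C\supseteq B$.

For $A'\subseteq\mathrm{pa}(v)$, let $g(A')$ be the logarithmic derivative of $\tau_v(A')$ along $\xi$.

- If $A'\not\supseteq A$, then $\tau_v(A')$ involves no entry that $\xi$ changes. So $g(A')=0$.
- If $A'\supsetneq A$, then $\varphi$ preserves $\tau_v(A')$. So $g(A')$ is the logarithmic derivative along $\mathbf e$ at $\omega$ minus that along $\mathbf e'$ at $\omega'$. Both are zero, because $\tau_v$ does not involve $q_v$.

Differentiating Eq. 7 now gives $g(A)=0$ as well.

Finally, Eqs. 1 and 3 give
$$P(B)=\alpha(B)\,\tau_v(A)\prod_{c\notin B}q_c(A).$$
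Neither $\alpha(B)$ nor any $q_c(A)$ involves an entry that $\xi$ changes. Hence $D\Psi[\xi](B)=\lambda P(B)\,g(A)=0$, and Eq. 9 yields $\tau_v'(A)=\tau_v(A)$.

This completes the induction for non-empty $A$. The case $A=\emptyset$ follows from Eq. 7.

**Step 4: Conclusion.** The two points have the same spillover ratios and the same ratios $P(S)/P(\emptyset)$ for $S\in\mathcal F$. By Lem. 3 they have the same $q$, and hence the same $\lambda$. So the covering has one sheet, and $\Psi$ has a rational inverse.

Rescaling $\lambda$ rescales $\Psi$. Thus, outside the zero set of a non-zero polynomial $h$, the ratios $P(S)/P(\emptyset)$ determine $q$ among all complex kernels. The $q$-component of the inverse is invariant under rescaling, so it is a rational function of these ratios.

The real zero set of $h$ is null. The statement about counterfactuals follows from Lem. 2. □

### B.6 Proof of Prop. 4

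**Part 1.** The fraction of subsets of $\mathrm{pa}(v)-w$ contained in $\mathrm{fa}(u)$ is at most $2^{1-e(v,u)}$. Summing over $u\ne v$ gives at most $1/2$.

**Part 2.** We first note a counting obstruction. Suppose $N(G)\ge2^n$. Near almost every $q$, the map $q\mapsto P_q$ has constant rank at most $2^n-1<N(G)$. Its fiber through $q$ then contains a curve in $\Theta_G$, so $q$ is not identified.

Now let $n=2^{r+1}$, $V=\mathbb Z_n$ and $D=\{1,2,4,\dots,2^{r-1}\}$. Let $D_v$ be the translate of $D$ by $v$, and define $\mathrm{fa}(v)=V\setminus D_v$.

The differences $2^i-2^j$, $i\ne j$, are distinct integers of absolute value less than $n/4$. They remain distinct modulo $n$, so $|D_u\cap D_v|\le1$ for $u\ne v$. Therefore
$$e(v,u)=|D_u\setminus(D_v\cup\{v\})|\ge r-2=\log_2n-3 .$$
On the other hand, $N(G)=n2^{n-1-r}=2^n$, and the obstruction applies. □

### B.7 Proof of Prop. 5

**Part 1.** Without triangles or 4-cycles, $|\mathrm{fa}(u)\cap\mathrm{pa}(v)|\le1$ for $u\ne v$. If $m=|\mathrm{pa}(v)-w|\ge3$, at most $m+1\le2^{m-1}$ subsets are shared.

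**Part 2.** The count $e(v,u)$ is binomial with parameters $n-2$ and $\rho(1-\rho)$. Hence
$$\mathbb E\,2^{-e(v,u)}\le\exp\big(-(n-2)\rho(1-\rho)/2\big).$$
By Markov's inequality and a union bound, the hypothesis of Prop. 4.1 fails with probability at most $4n^2$ times this quantity. That bound tends to 0.

**Part 3.** By a Chernoff bound, with probability tending to 1 at most $1.1\,n\ln n$ ordered pairs are non-edges. Jensen's inequality then gives
$$N(G)\ge n\,2^{\,n-1-1.1\ln n}=2^{n-1}n^{1-1.1\ln2}\ge2^n$$
for large $n$. The counting obstruction of Sec. B.6 applies.

**Part 4.** Let $C$ be a strongly connected component and $W$ the set of its ancestors outside $C$. The values of $W$ depend only on the mechanisms in $W$. Each configuration of $W$ has positive probability, because $\alpha(S)\ge\prod_{v\in S}(1-q_v(\emptyset))>0$.

Given such a configuration, $C$ follows a monotone feedback model on its induced graph. Its kernels are a subset of the coordinates of $q$. If $|C|=1$, they are observed conditional probabilities. Otherwise Thm. 1 identifies them outside a null set. There are finitely many components and configurations, so the claim follows. □

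### B.8 Proof of Thm. 2

Let $\mathcal X_G$ be the Zariski closure of the image of $q\mapsto P_q$ in $\mathbb C^{2^V}$. By Lem. 8 and Fact A, it is irreducible of dimension $N(G)$. The same holds for $G'$.

There are finitely many candidates $G'$. So suppose that $P_q\in\mathcal X_{G'}$ for a set of $q$ of positive measure. Then $\mathcal X_G\subseteq\mathcal X_{G'}$, and $N(G')\le N(G)$ forces equality. We show that $G=G'$.

By Fact A, we can choose $q\in\Theta_G$ and a complex parameter $q'$ for $G'$ with the same image $P$, such that Lem. 8 applies to both and their Jacobians have the same column space.

Fix $v$ and let $B=\mathrm{pa}_G(v)$. By Eq. 8, the tangent vector $\sigma_{v,B}$ is non-zero and vanishes at all $S\not\supseteq B$. Lem. 8 for $G'$ then gives a vertex $c$ with $\mathrm{pa}_{G'}(c)\supseteq B$. By symmetry, there is a vertex $u$ with $\mathrm{pa}_G(u)\supseteq\mathrm{pa}_{G'}(c)$. Since $B$ is not shared, $u=v$ and $\mathrm{pa}_{G'}(c)=B$.

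In $G'$, the only kernel entry whose argument contains $B$ is $q'_c(B)$. By Lem. 8, $\sigma_{v,B}$ is a multiple of $\sigma'_{c,B}$. Both equal $P(B)$ at $S=B$, so they coincide.

If $c\ne v$, Eq. 8 gives
$$\sigma'_{c,B}(B+v)=P(B+v)>0,\qquad\sigma_{v,B}(B+v)=-P(B)\,\tau_v(B)<0,$$
a contradiction. So $c=v$, and every vertex has the same parents in both graphs. □

### B.9 Proof of Thm. 3

The case $k=1$ is Thm. 1, so assume $k\ge2$. Call two vertices *linked* if some family contains both. Every vertex is linked to itself.

**Factorization.** If no vertex of $S$ is linked to a vertex of $S'$, then
$$P_q(S\cup S')\,P_q(\emptyset)=P_q(S)\,P_q(S').\tag{10}$$
Indeed, there are no edges between $S$ and $S'$, so $\alpha(S\cup S')=\alpha(S)\alpha(S')$. Every other vertex has parents in at most one of the two sets. Eq. 10 now follows from Eq. 1.

**Distant vertices.** Each vertex is linked to at most $(\Delta+1)^2$ vertices. A greedy choice therefore gives a set $J$ of at least $(\Delta+1)^2+2k-1$ pairwise unlinked vertices.

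Fix $v$. At most $(\Delta+1)^2$ families meet $\mathrm{fa}(v)$, and each contains at most one element of $J$. So there is a set $Z\subseteq J$ of size $2k-1$ with no vertex linked to $\mathrm{fa}(v)$.

**Separating the classes.** Define
$$\gamma_j(S)=\lambda_jP_{q^{(j)}}(S),\qquad o_j(z)=\frac{P_{q^{(j)}}(\{z\})}{P_{q^{(j)}}(\emptyset)}.$$
By Eq. 10, for $S\subseteq\mathrm{fa}(v)$ and $W\subseteq Z$,
$$P(S\cup W)=\sum_{j=1}^k\gamma_j(S)\prod_{z\in W}o_j(z).\tag{11}$$
Any competing model satisfies the same identity with its own parameters.

For almost every model, the following three conditions hold:

- the numbers $\gamma_j(\emptyset)$ are distinct;
- for each $z$, the numbers $o_j(z)$ are distinct;
- $h(q^{(j)})\ne0$ for every $j$, with $h$ as in Thm. 1.

Over any $k-1$ vertices of $Z$, the $k$ tensors $\bigotimes_z(1,o_j(z))$ are linearly independent. To isolate class $j$, assign one vertex to each other class, and apply at that vertex a functional that annihilates only that class.

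Split $Z$ into groups of sizes $k-1$, $k-1$ and 1, and apply Fact C to Eq. 11 with $S=\emptyset$. A competitor with at most $k$ classes must have exactly $k$. After relabeling, it has the same numbers $\gamma_j(\emptyset)$ and $o_j(z)$, $z\in Z$. The relabeling is the same for every $v$, because the $\gamma_j(\emptyset)$ are distinct. Linear independence in Eq. 11 then gives the same $\gamma_j(S)$ for all $S\subseteq\mathrm{fa}(v)$.

**Conclusion.** For each class, the ratios $\gamma_j(S)/\gamma_j(\emptyset)$, $S\in\mathcal F$, are determined by $P$. Thm. 1 determines $q^{(j)}$, and then $\lambda_j=\gamma_j(\emptyset)/P_{q^{(j)}}(\emptyset)$. Interventional and ordered counterfactual distributions are the $\lambda$-mixtures of those given by Lem. 2. □
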